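\documentclass[lettersize,journal]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\bs}{\overline{\sigma}}
\newcommand{\br}{\overline{r}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Concentration of Contracting Stochastic Systems via a Normalized Quadratic Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the single-time and trajectory-level concentration inequalities of Liu, Ma, Yu and Chen, with the same constants. As in their work, the system has bounded diffusion and satisfies a global contraction condition in a time-varying, state-independent metric, with a rate of either sign. The proof divides the squared deviation from the noise-free trajectory by the solution of a scalar linear ODE. By It\^o's formula, this ratio is at most a deterministic term plus twice the logarithm of an exponential local martingale, and both inequalities follow by choosing the initial value of the ODE. No averaged moment generating function, Bessel function estimate or geodesic is needed. A union bound then sharpens their third inequality, for strongly contracting systems, once an interval index in its statement is corrected and the time step is at most twice the horizon.
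\end{abstract}

\section{Introduction}

A common way to certify the safety of a noisy control system is to plan a noise-free trajectory and leave a margin around it. The margin comes from a \textit{concentration inequality}, which bounds the distance between the noisy and noise-free trajectories outside an event of probability $\delta$. Since $\delta$ is very small in applications, the dependence on $\delta$ and the constants both matter.

For nonlinear systems, such bounds are usually derived from contraction. Incremental stability analysis \cite{pham2009} controls the mean of the squared distance, and Markov's inequality then gives a margin of order $\sqrt{1/\delta}$. Pham, Mallein and Slotine \cite{pham2019} bound containment probabilities by comparison with an Ornstein--Uhlenbeck process. Explicit margins of order $\sqrt{n+\log(1/\delta)}$ in dimension $n$ were obtained by Jafarpour, Liu and Chen, at a single time in \cite{jafarpour2025} and along the trajectory in \cite{liu2026tube}. Liu, Ma, Yu and Chen \cite{source} extended them to time-varying metrics and rates.

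The proofs of these explicit bounds that we know of all use the averaged moment generating function (AMGF), which is built on the average of $e^{\lambda\langle\ell,x\rangle}$ over unit vectors $\ell$ \cite{altschuler2022}. The constants in \cite{liu2026tube,source} come from a lower bound on this average, which is proved in \cite{liu2025norm} from an inequality for ratios of modified Bessel functions. In addition, \cite{source} estimates the drift of the AMGF energy along geodesics at contraction rate zero, applies an affine martingale inequality, optimizes over $\lambda$, and rescales to reach general rates. The time-invariant argument of \cite{liu2026tube} has no geodesics but needs the other steps.

In this paper, we show that the squared distance itself yields the same bounds if it is normalized correctly. One It\^o computation (Lemma~\ref{lem:tube}) replaces all of the steps above, and Theorems~1 and~2 of \cite{source} follow from it by substitution. Their Theorem~3, for strongly contracting systems, then follows in a sharper form by a union bound, with no restarting of trajectories. Its printed statement needs an index correction and a restriction on the time step; Remark~\ref{rem:index} shows why. The proofs of the three theorems use only It\^o's formula and the stopping of a local martingale.

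The ingredients are classical. For scalar Brownian motion, Lemma~\ref{lem:tube} is the normal mixture boundary of Robbins and Siegmund \cite{robbins1970}, which suggested our normalization. Gaussian averaging also underlies the norm bound of Hsu, Kakade and Zhang \cite{hsu2012}, whose relation to the AMGF is noted in \cite{liu2025norm}. Absorbing a quadratic variation into a negative drift is a standard route to exponential estimates; see \cite[Lemma~4.10]{hairer2006} and the general criterion in \cite[Proposition~2.3]{cox2013}. Exponentials of Lyapunov functions are also used for safety verification \cite{steinhardt2011}, for fast--slow systems \cite{wu2026}, and, with time-varying weights, for contractive stochastic approximation \cite{chen2025}. Our contribution is the observation that the Robbins--Siegmund normalization, applied directly to the nonlinear system, cancels the contraction rate and produces exactly the constants of \cite{source}.

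\textit{Notations}: The Euclidean norm is $\|\cdot\|$, and $\|v\|_M^2=v^\T Mv$ for a symmetric positive definite (SPD) matrix $M$. The semidefinite order is $\preceq$, and $\lambda_{\max}$ is the largest eigenvalue. For It\^o processes, $\dd Y_t\le\dd Z_t$ means that $Z_t-Y_t$ is almost surely nondecreasing.

\section{Problem Formulation and Preliminaries}

On a time interval $[0,T]$, we compare the two systems
\begin{align}
\dd X_t&=f(X_t,u_t)\,\dd t+g_t(X_t)\,\dd W_t, \label{eq:sde}\\
\dot x_t&=f(x_t,u_t), \label{eq:ode}
\end{align}
which have the same open-loop input $u_t$ and the same initial state $X_0=x_0\in\R^n$. Here $W_t$ is a Wiener process in $\R^m$. The coefficients satisfy the usual Lipschitz and linear growth conditions, and $f$ is differentiable in the state, with Jacobian $J_t(y)=\frac{\partial f}{\partial y}(y,u_t)$. Explicit dependence of $f$ on $t$ is allowed and suppressed in the notation.

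\begin{assumption}\label{as:noise}
For some $\sigma>0$, we have $g_t(X_t)g_t(X_t)^\T\preceq\sigma^2I$ on $[0,T]$.
\end{assumption}

\begin{assumption}\label{as:contract}
There are an integrable rate $c_t\in\R$ and an absolutely continuous SPD metric $M_t$, both deterministic functions of time, such that for almost every $t\in[0,T]$ and all $y\in\R^n$,
\begin{equation}\label{eq:contract}
J_t(y)^\T M_t+M_tJ_t(y)+\dot M_t\preceq2c_tM_t .
\end{equation}
\end{assumption}

These are the assumptions of \cite{source}, with the regularity in time made explicit. There, \eqref{eq:contract} is imposed along all trajectories of \eqref{eq:ode}. This is the same condition, because at time $t$ some trajectory passes through any given $y$. The system is \textit{strongly contracting} if $c_t<0$ throughout. Following \cite{source}, we write $\bs_t^2=\sigma^2\lambda_{\max}(M_t)$,
\begin{equation*}
\psi_t=\int_0^tc_\tau\,\dd\tau,\qquad
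\Psi_t=\int_0^t\bs_\tau^2e^{-2\psi_\tau}\,\dd\tau,
\end{equation*}
and, for $\varepsilon\in(0,1)$,
\begin{equation*}
\varepsilon_1=\frac1{\varepsilon^2}\log\frac1{1-\varepsilon^2},\qquad
\varepsilon_2=\frac2{\varepsilon^2}.
\end{equation*}
Given $\delta\in(0,1)$, there are two problems to solve.

\begin{problem}\label{pr:single}
For a fixed $t$, find a radius $r_{\delta,t}$ that $\|X_t-x_t\|_{M_t}$ exceeds with probability at most $\delta$.
\end{problem}

\begin{problem}\label{pr:traj}
Find radii $\br_{\delta,t}$ such that, with probability at least $1-\delta$, $\|X_t-x_t\|_{M_t}\le\br_{\delta,t}$ simultaneously for all $t\in[0,T]$.
\end{problem}

Our probabilistic tool is the classical exponential martingale inequality. We include its proof.

\begin{lemma}\label{lem:exp}
Let $h_t\in\R^m$ be progressively measurable, with $\int_0^T\|h_t\|^2\dd t<\infty$ almost surely, and set
\begin{equation}\label{eq:L}
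L_t=\int_0^th_\tau^\T\dd W_\tau-\frac12\int_0^t\|h_\tau\|^2\,\dd\tau .
\end{equation}
Then $\PP(L_t\le\log(1/\delta),\ \forall t\le T)\ge1-\delta$ for all $\delta\in(0,1)$.
\end{lemma}

\begin{proof}
By It\^o's formula, $\dd e^{L_t}=e^{L_t}h_t^\T\dd W_t$, so $e^{L_t}$ is a continuous local martingale. Stop it at the first time $\rho$ at which it reaches $1/\delta$, with $\rho=\infty$ if there is none. The stopped process is bounded and hence a martingale, so $1=\E e^{L_{\min\{\rho,T\}}}\ge\PP(\rho\le T)/\delta$.
\end{proof}

\section{Concentration of the State at a Single Time}

We divide the squared deviation by a positive solution of
\begin{equation}\label{eq:s}
\dot s_t=2c_ts_t+\bs_t^2 .
\end{equation}
The term $2c_ts_t$ cancels the contraction rate. The term $\bs_t^2$ creates a negative drift, which supplies the second integral in \eqref{eq:L}. This gives the following lemma, from which all three theorems are read off.

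\begin{lemma}\label{lem:tube}
Let Assumptions~\ref{as:noise} and~\ref{as:contract} hold, and fix $a>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $t\in[0,T]$,
\begin{multline}\label{eq:tube}
\|X_t-x_t\|_{M_t}^2\\
\le e^{2\psi_t}(a+\Psi_t)\Big(n\log\Big(1+\frac{\Psi_t}a\Big)+2\log\frac1\delta\Big).
\end{multline}
\end{lemma}

\begin{proof}
The function $s_t=e^{2\psi_t}(a+\Psi_t)$ solves \eqref{eq:s}. Write $g_t$ for $g_t(X_t)$, and put
\begin{equation*}
v_t=X_t-x_t,\quad V_t=\|v_t\|_{M_t}^2,\quad h_t=g_t^\T M_tv_t/s_t .
\end{equation*}
Almost every path of $h_t$ is bounded, so we may define $L_t$ by \eqref{eq:L}. It\^o's formula gives
\begin{align*}
\dd V_t={}&\big[v_t^\T\dot M_tv_t+2v_t^\T M_t\big(f(X_t,u_t)-f(x_t,u_t)\big)\big]\dd t\\
&+\tr(g_t^\T M_tg_t)\,\dd t+2s_th_t^\T\dd W_t .
\end{align*}
By the mean value theorem for $\theta\mapsto v_t^\T M_tf(x_t+\theta v_t,u_t)$, the bracket equals $v_t^\T(\dot M_t+2M_tJ_t(y))v_t$ for some $y$. By \eqref{eq:contract}, it is at most $2c_tV_t$.

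Assumption~\ref{as:noise} gives $M_t^{1/2}g_tg_t^\T M_t^{1/2}\preceq\bs_t^2I$. Taking the trace, and evaluating at the vector $M_t^{1/2}v_t/s_t$, we get
\begin{equation*}
\tr(g_t^\T M_tg_t)\le n\bs_t^2,\qquad\|h_t\|^2\le\bs_t^2V_t/s_t^2 .
\end{equation*}
Therefore, by the quotient rule and \eqref{eq:s},
\begin{align*}
\dd\frac{V_t}{s_t}
&\le\Big(\frac{2c_tV_t+n\bs_t^2}{s_t}-\frac{\dot s_tV_t}{s_t^2}\Big)\dd t+2h_t^\T\dd W_t\\
&=\Big(\frac{n\bs_t^2}{s_t}-\frac{\bs_t^2V_t}{s_t^2}\Big)\dd t+2h_t^\T\dd W_t\\
&\le\frac{n\bs_t^2}{s_t}\,\dd t+2\,\dd L_t .
\end{align*}
Since $V_0=0$ and $\bs_t^2/s_t=\dot\Psi_t/(a+\Psi_t)$, integration yields
\begin{equation}\label{eq:path}
\frac{V_t}{s_t}\le n\log\Big(1+\frac{\Psi_t}a\Big)+2L_t,\qquad t\in[0,T].
\end{equation}
Lemma~\ref{lem:exp} completes the proof.
\end{proof}

Problem~\ref{pr:single} is now solved by a choice of $a$.

\begin{thm}[{\cite[Theorem~1]{source}}]\label{thm:single}
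Let Assumptions~\ref{as:noise} and~\ref{as:contract} hold. For each $t\in[0,T]$ and $\delta,\varepsilon\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:single}
\|X_t-x_t\|_{M_t}\le\sqrt{e^{2\psi_t}\Psi_t\big(\varepsilon_1n+\varepsilon_2\log(1/\delta)\big)} .
\end{equation}
\end{thm}

\begin{proof}
Both sides vanish at $t=0$. For $t>0$, take $a=(\varepsilon^{-2}-1)\Psi_t$. Then $a+\Psi_t=\Psi_t/\varepsilon^2$ and $1+\Psi_t/a=1/(1-\varepsilon^2)$, so \eqref{eq:tube} at time $t$ is the square of \eqref{eq:single}.
\end{proof}

\section{Concentration of the Entire Trajectory}

Lemma~\ref{lem:tube} is already uniform in time, so Problem~\ref{pr:traj} requires no further stochastic calculus.

\subsection{Inequality for General Contraction Rates}

\begin{thm}[{\cite[Theorem~2]{source}}]\label{thm:traj}
Let Assumptions~\ref{as:noise} and~\ref{as:contract} hold, and fix $\delta,\varepsilon\in(0,1)$. With probability at least $1-\delta$, for all $t\in[0,T]$,
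\begin{equation}\label{eq:traj}
\|X_t-x_t\|_{M_t}\le\sqrt{e^{2\psi_t}\Psi_T\big(\varepsilon_1n+\varepsilon_2\log(1/\delta)\big)} .
\end{equation}
\end{thm}

\begin{proof}
Take $a=(\varepsilon^{-2}-1)\Psi_T$. Replacing both occurrences of $\Psi_t$ in \eqref{eq:tube} by $\Psi_T\ge\Psi_t$ can only increase the right side, and gives the square of \eqref{eq:traj}.
\end{proof}

For this $a$, the tube \eqref{eq:tube} agrees with \eqref{eq:traj} at $t=T$ and is strictly narrower at every earlier time.

\subsection{Refinement for Strongly Contracting Systems}

If $c_t<0$, then $\Psi_T$ can grow exponentially in $T$, and \eqref{eq:traj} is wide at early times. The remedy in \cite{liu2026tube,source} is a union bound over a time grid, with a new deterministic trajectory started at each grid point. We keep their grid and simply use each grid point as a terminal time in Theorem~\ref{thm:traj}.

\begin{thm}\label{thm:grid}
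Let Assumptions~\ref{as:noise} and~\ref{as:contract} hold, and fix $\delta,\varepsilon\in(0,1)$ and $\Delta t>0$. Put $N=\lceil T/\Delta t\rceil$ and $t_j=\min\{j\Delta t,T\}$. For $t\in(0,T]$, let $k=\lceil t/\Delta t\rceil$, so that $t_{k-1}<t\le t_k$. With probability at least $1-\delta$, for all $t\in(0,T]$,
\begin{equation}\label{eq:grid}
\|X_t-x_t\|_{M_t}\le\sqrt{e^{2\psi_t}\Psi_{t_k}\big(\varepsilon_1n+\varepsilon_2\log(N/\delta)\big)} .
\end{equation}
If moreover $c_t\le0$ on $[0,T]$ and $\Delta t\le2T$, then this radius is at most
\begin{equation}\label{eq:old}
\Big(\sqrt{e^{2\psi_t}\Psi_t}+\sqrt{D_k}\Big)\sqrt{\varepsilon_1n+\varepsilon_2\log\frac{2T}{\delta\Delta t}},
\end{equation}
where $D_k=e^{2\psi_{t_{k-1}}}(\Psi_{t_k}-\Psi_{t_{k-1}})\le\Psi_{t_k}-\Psi_{t_{k-1}}$.
\end{thm}

\begin{proof}
Apply Theorem~\ref{thm:traj} on $[0,t_j]$ at level $\delta/N$, for $j=1,\dots,N$. With probability at least $1-\delta$ all $N$ conclusions hold, and the one with $j=k$ gives \eqref{eq:grid} at time $t$.

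If the rate is nonpositive, then $\psi_t\le\psi_{t_{k-1}}\le0$, and so
\begin{equation*}
e^{2\psi_t}\Psi_{t_k}=e^{2\psi_t}\Psi_t+e^{2\psi_t}(\Psi_{t_k}-\Psi_t)\le e^{2\psi_t}\Psi_t+D_k .
\end{equation*}
Now \eqref{eq:old} follows from $\sqrt{p+q}\le\sqrt p+\sqrt q$ and from $\lceil z\rceil\le2z$ for $z=T/\Delta t\ge1/2$.
\end{proof}

\begin{remark}\label{rem:index}
Theorem~3 of \cite{source} states the radius \eqref{eq:old} with $D_k$ replaced by
\begin{equation*}
\Psi_t^{\Delta t}=\int_{k\Delta t}^{(k+1)\Delta t}\bs_\tau^2e^{-2\psi_\tau}\dd\tau,\qquad k=\lceil t/\Delta t\rceil .
\end{equation*}
This integral is over the cell \textit{after} the one containing $t$, whereas the proof there uses the cell containing $t$. Theorem~\ref{thm:grid} implies the version with the cell containing $t$, whether $\psi$ is measured from time $0$ or from the start of the cell. It also implies the printed version if $\bs_\tau^2e^{-2\psi_\tau}$ is defined and nondecreasing on $[0,(N+1)\Delta t]$, as it is for a constant metric and a negative rate.

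In general the printed version is false. Take the scalar system $\dd X_t=-X_t\dd t+\dd W_t$ with $X_0=0$, $\sigma=1$, $T=2$ and $\Delta t=1$. For every $K>0$, Assumption~\ref{as:contract} holds with $c_t=-1$ and $M_t=\exp(-K\max\{t-1,0\}^2)$. For $t\in(0,1]$ we have $M_t=1$ and $e^{2\psi_t}\Psi_t\le t$, while $\Psi_t^{\Delta t}=\int_1^2e^{2\tau-K(\tau-1)^2}\dd\tau$ decreases to $0$ as $K\to\infty$. The process $X_t$ does not depend on $K$. The printed version would therefore give
\begin{equation*}
\PP\big(|X_t|\le C\sqrt t,\ \forall t\in(0,1]\big)\ge1-\delta,
\end{equation*}
with $C^2=\varepsilon_1+\varepsilon_2\log(4/\delta)$. But $X_t=W_t+O(t)$ as $t\downarrow0$, so this probability is zero by the law of the iterated logarithm.

The condition $\Delta t\le2T$ covers the case treated in the proof in \cite{source}, where $T/\Delta t$ is an integer. Some upper limit on $\Delta t$ is necessary, because the last factor in \eqref{eq:old} vanishes at $\Delta t=2Te^{n\varepsilon_1/\varepsilon_2}/\delta$.
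\end{remark}

\section{Case Study}

We illustrate the bounds on the linear system $\dd X_t=cX_t\dd t+\sigma\dd W_t$ in $\R^n$, with a constant $c\le0$ and $M_t=I$. Here every step leading to \eqref{eq:path} is an equality, so
\begin{equation*}
e^{L_t}=(1+\Psi_t/a)^{-n/2}\exp\big(V_t/(2s_t)\big).
\end{equation*}
This is the normal mixture martingale of \cite{robbins1970}, in dimension $n$ and run on the clock $\Psi_t$. Since $\E V_t=ne^{2ct}\Psi_t\le ns_t$ and $\Psi_t\to\infty$, it tends to zero in probability. With $\rho$ as in the proof of Lemma~\ref{lem:exp},
\begin{equation*}
1=\PP(\rho\le T)/\delta+\E\big[e^{L_T}\mathbf 1_{\{\rho>T\}}\big],
\end{equation*}
and the last term tends to zero as $T\to\infty$ by bounded convergence. Hence, for fixed $a$, the probability of reaching the boundary of the tube \eqref{eq:tube} by time $T$ tends to exactly $\delta$. In this sense Lemma~\ref{lem:tube} loses nothing.

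For a numerical comparison, take $n=6$, $c=-1$, $\sigma=1$, $T=2.5$, $\Delta t=0.01$, $\delta=10^{-4}$ and $\varepsilon=0.9$. Evaluating the formulas, the supremum of the radius over time is about $50.8$ for \eqref{eq:traj}, $5.72$ for \eqref{eq:old}, and $4.97$ for \eqref{eq:grid}.

\section{Conclusion}

Under bounded diffusion and global contraction in a time-varying, state-independent metric, the squared deviation divided by a positive solution of \eqref{eq:s} obeys the pathwise bound \eqref{eq:path}. The single-time and trajectory-level inequalities of \cite{source} both follow from this bound, and their parameter $\varepsilon$ is a choice of the initial value $s_0=a$. A union bound over terminal times gives a sharper form of the corrected inequality for strongly contracting systems.

\begin{thebibliography}{99}

\bibitem{pham2009}
Q.-C. Pham, N. Tabareau, and J.-J. Slotine, ``A contraction theory approach to stochastic incremental stability,'' \emph{IEEE Trans. Autom. Control}, vol.~54, no.~4, pp.~816--820, 2009.

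\bibitem{pham2019}
Q.-C. Pham, B. Mallein, and J.-J. Slotine, ``Tight estimates of exit and containment probabilities for nonlinear stochastic systems,'' arXiv:1910.03724, 2019.

\bibitem{jafarpour2025}
S. Jafarpour, Z. Liu, and Y. Chen, ``Probabilistic reachability analysis of stochastic control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~70, no.~11, pp.~7080--7094, 2025.

\bibitem{liu2026tube}
Z. Liu, S. Jafarpour, and Y. Chen, ``Safety verification of nonlinear stochastic systems via probabilistic tube,'' \emph{IEEE Trans. Autom. Control}, 2026; arXiv:2503.03328.

\bibitem{source}
Z. Liu, L. Ma, H. Yu, and Y. Chen, ``Concentration of stochastic system trajectories with time-varying contraction conditions,'' arXiv:2604.01403, 2026.

\bibitem{altschuler2022}
J. M. Altschuler and K. Talwar, ``Concentration of the Langevin algorithm's stationary distribution,'' arXiv:2212.12629, 2022.

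\bibitem{liu2025norm}
Z. Liu, S. Power, and Y. Chen, ``A new proof of sub-Gaussian norm concentration inequality,'' arXiv:2503.14347, 2025.

\bibitem{robbins1970}
H. Robbins and D. Siegmund, ``Boundary crossing probabilities for the Wiener process and sample sums,'' \emph{Ann. Math. Statist.}, vol.~41, no.~5, pp.~1410--1429, 1970.

\bibitem{hsu2012}
D. Hsu, S. Kakade, and T. Zhang, ``A tail inequality for quadratic forms of subgaussian random vectors,'' \emph{Electron. Commun. Probab.}, vol.~17, 2012.

\bibitem{hairer2006}
M. Hairer and J. C. Mattingly, ``Ergodicity of the 2D Navier--Stokes equations with degenerate stochastic forcing,'' \emph{Ann. of Math.}, vol.~164, no.~3, pp.~993--1032, 2006.

\bibitem{cox2013}
S. Cox, M. Hutzenthaler, and A. Jentzen, ``Local Lipschitz continuity in the initial value and strong completeness for nonlinear stochastic differential equations,'' arXiv:1309.5595, 2013.

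\bibitem{steinhardt2011}
J. Steinhardt and R. Tedrake, ``Finite-time regional verification of stochastic nonlinear systems,'' in \emph{Robotics: Science and Systems VII}, 2011.

\bibitem{wu2026}
Y. Wu, ``Curvature-dependent path concentration in stochastic fast-slow systems with noise on the slow variable,'' arXiv:2607.16217, 2026.

\bibitem{chen2025}
Z. Chen, S. T. Maguluri, and M. Zubeldia, ``Concentration of contractive stochastic approximation: Additive and multiplicative noise,'' \emph{Ann. Appl. Probab.}, vol.~35, no.~2, pp.~1298--1352, 2025.

\end{thebibliography}

\end{document}
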